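\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ks}{\mathcal{K}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Pos}{\mathcal{P}}
\newcommand{\Con}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\nn}{\mathfrak{n}}
\newcommand{\ww}{\mathfrak{w}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Rea}{Re}

\begin{document}

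\title[Quantum Bayes rules with an exact separable free energy]{A classification theorem for covariant multiplicative quantum Bayes rules with an exact separable free energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 81P17; Secondary 62B11, 62F15, 15A45, 94A17}

\keywords{Quantum Bayes rule; evidence lower bound; variational free energy; Keyl's rate function; Schur form; weak value; characterization theorem}

\begin{abstract}
Let $\rho$ be a faithful state on a finite-dimensional Hilbert space and let $E$ be a positive definite likelihood operator. We ask which quantum posteriors admit an exact evidence lower bound for the Born rule, that is, a functional $G(Q;\rho,E)=A(Q,\rho)+B(Q,E)$ with $G\ge-\log\Tr\rho E$ and equality at the posterior. Neither the posterior nor the functional is prescribed. We assume that the update rule is defined in all finite dimensions, is unitarily covariant, respects tensor products, and extends Bayes' rule on commuting pairs. The solutions are then in bijection with the total orders of the multiplicative group $(0,\infty)$, and exactly two of them have a Borel functional. Their posteriors are the normalized diagonal parts of the ordered Schur forms of $E\rho$ and $\rho E$. The complexity term of the first is Keyl's rate function, and the second is obtained by exchanging $\rho$ and $E$. No solution has a complexity term obeying data processing, and the L\"uders, Petz and Warmuth--Kuzmin rules are excluded. If agreement with Bayes' rule is replaced by the requirement that the rule be single-valued and continuous and ignore the likelihood $E=I$, the solutions are these two, the rule that never updates, and a one-parameter family of tempered posteriors governed by the reverse sandwiched R\'enyi divergences. The proof uses pre- and post-selected ancillas to extend inequalities for unitary symmetries of the posterior to non-unitary transformations.
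\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $p$ be a strictly positive prior on a finite set and let $L>0$ be a likelihood. The variational free energy
\begin{equation}\label{eq:classical}
F(q;p,L)=D(q\,\|\,p)-\sum_i q_i\log L_i
\end{equation}
is a sum of a complexity term, which does not involve $L$, and an accuracy term, which does not involve $p$. Its minimum over $q$ is $-\log\sum_ip_iL_i$, attained at the Bayes posterior. Rubin \cite{Rubin} proved that \eqref{eq:classical} is the only functional with these properties, and named the quantum setting as one in which other decompositions might be sought.

In quantum theory the prior is a density operator $\rho$, an observation is represented by a positive operator $E$, and the evidence is given by the Born rule, $\Tr\rho E$. The usual analogue of \eqref{eq:classical} is built on Umegaki's relative entropy $D(Q\,\|\,\rho)=\Tr Q(\log Q-\log\rho)$. It satisfies \cite{Petz}
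\begin{equation}\label{eq:GT}
\min_Q\bigl\{D(Q\,\|\,\rho)-\Tr Q\log E\bigr\}=-\log\Tr e^{\log\rho+\log E}\ \ge\ -\log\Tr\rho E .
\end{equation}
The last step is the Golden--Thompson inequality \cite{Bhatia}, which is in general strict. This functional therefore misses the evidence even when the trial state is unrestricted. In looking for a better one, we cannot begin by prescribing where it should be tight, since several inequivalent quantum posteriors are in use. The posterior and the functional have to be determined together.

We show that this problem has a solution and that the solution is rigid. Choose an orthonormal basis in which $E\rho/\Tr\rho E$ is upper triangular with nonincreasing diagonal, and delete the entries above the diagonal. The result is a state $\pi_>(\rho,E)$. For a trial state $Q$ with eigenvalues $q_1\ge\dots\ge q_n$, put $q_{n+1}=0$, let $\Delta_k$ denote the $k$th leading principal minor in a corresponding eigenbasis, and define
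\begin{equation}\label{eq:minors}
F_>(Q;\rho,E)=\sum_k q_k\log q_k-\sum_k(q_k-q_{k+1})\log\frac{\Delta_k(\rho)}{\Delta_k(E^{-1})}.
\end{equation}
This functional is separable, and its minimum is $-\log\Tr\rho E$, attained only at $\pi_>(\rho,E)$. Exchanging $\rho$ and $E$ gives a second pair $(\pi_<,F_<)$.

Theorem~\ref{thm:main} is the converse. Consider update rules that are defined in every finite dimension, are unitarily covariant, treat independent systems independently, and extend Bayes' rule on commuting pairs. Among them, only $\pi_>$ and $\pi_<$ have an exact separable Borel free energy, and that free energy is $F_>$ or $F_<$. Without measurability there is one solution for each total order of the multiplicative group of positive reals. The terms of \eqref{eq:minors} that do not involve $E$ form the rate function of Keyl's state estimation scheme \cite{Keyl}. Thus the classical variational principle, carried over to the Born rule under these assumptions, leads to Keyl's divergence and its mirror image instead of Umegaki's.

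Two further results describe the alternatives. First, for separable, unitarily invariant bounds that are tight at the classical posterior of commuting pairs, any two of exactness, additivity and data processing are compatible, but the three together are not (Corollary~\ref{cor:dpi} and Section~\ref{sec:sharpness}). Second, Theorem~\ref{thm:tempered} removes the assumption of Bayes' rule, for single-valued continuous rules that leave the prior unchanged when $E=I$. The only freedom gained is a learning rate $\eta\ge0$.

\subsection*{Relation to prior work}
The hypotheses of separability, nonnegativity and tightness come from \cite{Rubin}, as does the telescoping argument of Lemma~\ref{lem:telescope}, which recovers a functional once the posterior is known. In \cite{Rubin} the posterior is given. Here the main task is to find it.

Quantum Bayes rules have been proposed on a variety of grounds. Warmuth and Kuzmin \cite{WarmuthKuzmin} take the minimizer in \eqref{eq:GT} and replace the Born evidence by the value that it attains. Leifer and Spekkens \cite{LeiferSpekkens} use $\rho^{1/2}E\rho^{1/2}$, an instance of the Petz map. That map has been obtained from a minimum change principle by Bai, Buscemi and Scarani \cite{BBS} and from axioms for retrodiction by Surace, Li and Buscemi \cite{Surace}. These derivations concern the reversal of channels and do not require a bound on the evidence. A different quantum evidence lower bound, for latent variable models with a relative entropy objective, is studied in \cite{DOEM}.

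Characterizations of quantum divergences usually assume data processing. Examples are the characterization of Umegaki's entropy in \cite{WGE} and Roy's description of all additive monotone extensions of the classical R\'enyi and Kullback--Leibler divergences \cite{Roy}. We make no such assumption, and the divergences in Theorem~\ref{thm:main} lie outside that class. Keyl's divergence is a limit of the reverse sandwiched R\'enyi divergences of Audenaert and Datta \cite{AD}, and both have operational meanings in hypothesis testing \cite{HayashiFang,HayashiCheng}. The inequalities behind our existence statements are elementary; Proposition~\ref{prop:tempered} is a matrix H\"older inequality of the kind used in \cite{FrankLieb}. The classification is the new part, and we know of no earlier result of this form.

The proof borrows several ideas. Lemma~\ref{lem:exchange} is a form of cyclic monotonicity \cite{Rockafellar}. Testing an inequality on tensor products against energy-preserving unitaries is the method of complete passivity \cite{PuszWoronowicz,Lenard,MKS}. That a pre- and post-selected ancilla acts through its weak values, and so produces non-unitary dynamics, is due to Aharonov and coauthors \cite{AAV,AMPTV}.

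\subsection*{Organization}
Section~\ref{sec:setting} defines the posteriors and functionals, and Section~\ref{sec:decomposition} shows that they are exact. Section~\ref{sec:hypotheses} contains the hypotheses, the two theorems and their corollaries. The theorems are proved in Sections~\ref{sec:proof} and~\ref{sec:tempered}. Section~\ref{sec:sharpness} gives counterexamples, and Section~\ref{sec:discussion} collects further consequences.

\section{Setting}\label{sec:setting}

All Hilbert spaces are complex, nonzero and finite-dimensional. We write $\Pos(\Hs)$ for the positive definite operators on $\Hs$ and $\St(\Hs)$ for those of trace one, which we call states. A \emph{model} is a pair $(\rho,E)\in\St(\Hs)\times\Pos(\Hs)$. We set
\[
\Psi(\rho,E)=\log\Tr\rho E,\qquad M=M(\rho,E)=\frac{\rho E}{\Tr\rho E}.
\]
The operator $M$ is diagonalizable, with positive eigenvalues summing to one. It is Hermitian exactly when $\rho$ and $E$ commute. We abbreviate $(g^{-1})^*$ to $g^{-*}$ and write $\|\cdot\|_2$ for the Hilbert--Schmidt norm.

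Fix a state $Q$. An operator $S$ has \emph{frequency} $\lambda>0$ relative to $Q$ if $QSQ^{-1}=\lambda S$. Every operator is a Hilbert--Schmidt orthogonal sum $X=\sum_\lambda X_\lambda$ of components of frequency $\lambda$. The component $X_1$ is the block diagonal part of $X$ with respect to the eigenspaces of $Q$.

A \emph{group order} is a strict total order $\succ$ on $(0,\infty)$ that is invariant under multiplication, and $\prec$ denotes its opposite. The orders $>$ and $<$ are examples. Others are obtained by ordering logarithms lexicographically in a Hamel basis of $\R$ over $\mathbb{Q}$.

Given a group order, list the distinct eigenvalues of $Q$ as $q_1\succ\dots\succ q_m$, with spectral projections $P_1,\dots,P_m$. Let $\nn_Q$ be the span of the operators of frequency $\lambda\prec1$. These are the strictly block lower triangular operators, $X=\sum_{i>j}P_iXP_j$. They form a nilpotent algebra, so $I+\nn_Q=\exp\nn_Q$ is a group. Every $X\in\Pos(\Hs)$ has a unique block Cholesky factorization
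\[
X=N\,[X]_Q^\succ\,N^*,\qquad N\in I+\nn_Q,
\]
in which $[X]_Q^\succ$ is positive definite and commutes with $Q$. Both factors are smooth in $X$. Define
\begin{equation}\label{eq:F}
\begin{aligned}
D_\succ(Q\,\|\,\rho)&=\Tr Q\bigl(\log Q-\log[\rho]_Q^\succ\bigr),\\
F_\succ(Q;\rho,E)&=D_\succ(Q\,\|\,\rho)-\Tr Q\log[E]_Q^\prec .
\end{aligned}
\end{equation}
The two terms use opposite orders. When $Q,\rho,E$ commute, \eqref{eq:F} reduces to \eqref{eq:classical}. For the order $>$ it is \eqref{eq:minors}, because $[E]_Q^\prec=([E^{-1}]_Q^\succ)^{-1}$ and the leading minors that end at a block boundary are unchanged by $N$. In particular, $D_>$ is Keyl's rate function \cite{Keyl,HayashiCheng}.

\begin{definition}[Schur posterior]\label{def:schur}
The state $\pi_\succ(\rho,E)$ is the unique $Q\in\St(\Hs)$ such that $M(\rho,E)\in Q+\nn_Q$.
\end{definition}

To see that this makes sense, note that $M\in Q+\nn_Q$ forces $Q$ and $M$ to have the same eigenvalues with the same multiplicities. It also makes the range of $P_j+\dots+P_m$ invariant under $M$, hence equal to the sum of the eigenspaces of $M$ for $q_j,\dots,q_m$. This determines $Q$. Conversely, the state defined by these subspaces satisfies $M\in Q+\nn_Q$.

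Finally, for $\eta>0$ with $\eta\ne1$, put
\[
\theta=\frac1{1-\eta},\qquad r=1-\frac1\eta,\qquad s=1-\eta,\qquad
\tilde\rho=Q^{-\theta/2}\rho\,Q^{-\theta/2},\qquad \tilde E=Q^{\theta/2}E\,Q^{\theta/2},
\]
and define the \emph{tempered} posterior and free energy by
\begin{equation}\label{eq:tempered}
\pi_\eta(\rho,E)\propto\bigl[(\rho E)^\theta E^{-1}\bigr]^{1/\theta},\qquad
F_\eta(Q;\rho,E)=-\frac1r\log\Tr\tilde\rho^{\,r}-\frac1s\log\Tr\tilde E^{s}.
\end{equation}
The operator $(\rho E)^\theta E^{-1}=E^{-1/2}(E^{1/2}\rho E^{1/2})^\theta E^{-1/2}$ is positive definite. On commuting models $\pi_\eta\propto\rho E^\eta$ is the power posterior. In general $\pi_{1/2}\propto(\rho E\rho)^{1/2}$ and $\pi_2\propto E\rho E$. The first term of $F_\eta$ is the reverse sandwiched R\'enyi divergence of order $\alpha=1/\eta$ \cite{AD},
\[
\widehat D_\alpha(Q\,\|\,\rho)=\frac1{\alpha-1}\log\Tr\Bigl(Q^{\frac{\alpha}{2(1-\alpha)}}\rho\,Q^{\frac{\alpha}{2(1-\alpha)}}\Bigr)^{1-\alpha}.
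\]

\section{The decomposition identity}\label{sec:decomposition}

\begin{proposition}\label{prop:identity}
Fix a group order, a model $(\rho,E)$ and a state $Q$. Write $\rho=N\hat\rho N^*$ and $E=K^*\check EK$, where $\hat\rho=[\rho]_Q^\succ$, $\check E=[E]_Q^\prec$ and $N,K\in I+\nn_Q$. Put $T=\hat\rho^{1/2}\check E\hat\rho^{1/2}$. Then
\begin{equation}\label{eq:identity}
\Psi(\rho,E)=-F_\succ(Q;\rho,E)+D\Bigl(Q\,\Big\|\,\frac{T}{\Tr T}\Bigr)
+\log\Bigl(1+\frac{\|\check E^{1/2}(KN-I)\hat\rho^{1/2}\|_2^2}{\Tr T}\Bigr).
\end{equation}
The last two terms are nonnegative. They both vanish if and only if $Q=\pi_\succ(\rho,E)$.
\end{proposition}

\begin{proof}
Since $KN-I\in\nn_Q$ is orthogonal to the block diagonal operators,
\[
\Tr\rho E=\|\check E^{1/2}KN\hat\rho^{1/2}\|_2^2=\Tr T+\|\check E^{1/2}(KN-I)\hat\rho^{1/2}\|_2^2 .
\]
On each block $Q$ is scalar and the determinant is multiplicative. Hence $\Tr Q\log T=\Tr Q\log\hat\rho+\Tr Q\log\check E$, and $F_\succ=D(Q\,\|\,T/\Tr T)-\log\Tr T$. This proves \eqref{eq:identity}.

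The two terms vanish exactly when $K=N^{-1}$ and $\hat\rho\check E\propto Q$. In that case $M=NQN^{-1}\in Q+\nn_Q$. For the converse we record the implication
\begin{equation}\label{eq:tri}
\rho E\in C+\nn_Q,\quad CQ=QC\qquad\Longrightarrow\qquad N^*EN=\hat\rho^{-1}C .
\end{equation}
Indeed, $N^*EN=\hat\rho^{-1}N^{-1}(\rho E)N$ lies in $\hat\rho^{-1}C+\nn_Q$, and a Hermitian block triangular operator is block diagonal. If $Q=\pi_\succ(\rho,E)$, apply \eqref{eq:tri} with $C=(\Tr\rho E)Q$. Uniqueness of the Cholesky factorization gives $K=N^{-1}$ and $\hat\rho\check E=C$.
\end{proof}

\begin{proposition}\label{prop:tempered}
For $\eta>0$ with $\eta\ne1$ we have $F_\eta(Q;\rho,E)\ge-\Psi(\rho,E)$. Moreover, $Q=\pi_\eta(\rho,E)$ if and only if $\tilde\rho\propto\tilde E^{-\eta}$, and then equality holds.
\end{proposition}

\begin{proof}
The trace $\Tr\rho E=\Tr\tilde\rho\tilde E$ is at least the sum of the products of the eigenvalues of $\tilde\rho$ and $\tilde E$ taken in opposite orders \cite{Bhatia}. Since $r,s<1$ and $1/r+1/s=1$, the reverse H\"older inequality bounds this sum below by $(\Tr\tilde\rho^{\,r})^{1/r}(\Tr\tilde E^s)^{1/s}$. If $\tilde\rho\propto\tilde E^{-\eta}$, both sides agree, since $-\eta r=s=1-\eta$. Finally, $\tilde\rho\propto\tilde E^{-\eta}$ is equivalent to $(\tilde\rho\tilde E)^\theta\tilde E^{-1}\propto I$, and
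\[
(\tilde\rho\tilde E)^\theta\tilde E^{-1}=Q^{-\theta/2}(\rho E)^\theta E^{-1}Q^{-\theta/2}.\qedhere
\]
\end{proof}

\section{Hypotheses and statement}\label{sec:hypotheses}

\begin{definition}\label{def:rule}
An \emph{update rule} assigns to every model, on every $\Hs$, a nonempty subset of $\St(\Hs)$, whose elements are the \emph{targets} of the model. A \emph{functional} $G$ assigns a real number $G(Q;\rho,E)$ to every model and every $Q\in\St(\Hs)$. Its \emph{gap} is $\Psi(\rho,E)+G(Q;\rho,E)$.
\end{definition}

We allow several targets so that the rule may be taken to be the set of minimizers of $G$. The first three hypotheses are those of \cite{Rubin}.

\begin{itemize}
\item[(S)] \textbf{Separability.} $G(Q;\rho,E)=A(Q,\rho)+B(Q,E)$ for some real-valued $A$ and $B$.
\item[(N)] \textbf{Nonnegativity.} The gap is nonnegative.
\item[(T)] \textbf{Tightness.} The gap is zero when $Q$ is a target of $(\rho,E)$.
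\end{itemize}
The other three take the place of a formula for the posterior.
\begin{itemize}
\item[(U)] \textbf{Covariance.} If $Q$ is a target of $(\rho,E)$ and $V:\Hs\to\Hs'$ is unitary, then $VQV^*$ is a target of $(V\rho V^*,VEV^*)$.
\item[(I)] \textbf{Independence.} If $Q$ and $Q'$ are targets of $(\rho,E)$ and $(\rho',E')$, then $Q\otimes Q'$ is a target of $(\rho\otimes\rho',E\otimes E')$.
\item[(B)] \textbf{Bayes' rule.} If $\rho$ and $E$ commute, then $\rho E/\Tr\rho E$ is a target of $(\rho,E)$.
\end{itemize}

\begin{theorem}\label{thm:main}
An update rule and a functional $G$ satisfy (S), (N), (T), (U), (I) and (B) if and only if there is a group order $\succ$ such that every model has the single target $\pi_\succ(\rho,E)$ and $G=F_\succ$. The order is unique, and the terms in (S) are
\[
A(Q,\rho)=D_\succ(Q\,\|\,\rho)+a(Q),\qquad B(Q,E)=-\Tr Q\log[E]_Q^\prec-a(Q)
\]
for some function $a$. If $G$ is Borel measurable on $\Hs=\C^2$, then the order is $>$ or $<$.
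\end{theorem}

Apart from its last sentence, the theorem assumes no regularity. Uniqueness of the target, additivity of $G$ under tensor products, and the fact that the posterior has the spectrum of $M$ are all conclusions. The second theorem does without (B).

\begin{theorem}\label{thm:tempered}
Let an update rule and a functional $G$ satisfy (S), (N), (T), (U) and (I). Suppose that every model has a single target $\pi(\rho,E)$, that $\pi$ is continuous on $\Hs=\C^2$, and that $\pi(\rho,I)=\rho$ for all $\rho$. Then exactly one of the following holds:
\begin{enumerate}
\item[(i)] $\pi(\rho,E)=\rho$ for every model;
\item[(ii)] $(\pi,G)$ is $(\pi_>,F_>)$ or $(\pi_<,F_<)$;
\item[(iii)] $(\pi,G)=(\pi_\eta,F_\eta)$ for some $\eta>0$ with $\eta\ne1$.
\end{enumerate}
All of these rules occur. In cases (ii) and (iii), $A$ and $B$ are determined up to adding $a(Q)$ to one and subtracting it from the other.
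\end{theorem}

We say that $A$ \emph{obeys data processing} if $A(\Phi(Q),\Phi(\rho))\le A(Q,\rho)$ for every quantum channel $\Phi$ that maps faithful states to faithful states.

\begin{corollary}\label{cor:dpi}
Let $G=A+B$ be separable, unitarily invariant and subadditive under tensor products. Suppose that $\min_QG(Q;\rho,E)=-\log\Tr\rho E$ for every model, and that the minimum is attained at $\rho E/\Tr\rho E$ for commuting models. Then $G=F_\succ$ for some group order, and $A$ does not obey data processing.
\end{corollary}

\begin{proof}
Declare the minimizers to be the targets. Invariance gives (U). Subadditivity and (N) give (I). By Theorem~\ref{thm:main}, $G=F_\succ$ and $A=D_\succ+a$. Suppose that $A$ obeys data processing. Channels with constant output show that $a(Q)=A(Q,Q)$ is constant, so $D_\succ$ obeys it too. Take $Q=\diag(q_1,q_2)$ with $q_1\succ q_2$, and $\rho=Q+\varepsilon(e_1e_2^*+e_2e_1^*)$. Then
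\[
D_\succ(Q\,\|\,\rho)=-q_2\log\Bigl(1-\frac{\varepsilon^2}{q_1q_2}\Bigr)=\frac{\varepsilon^2}{q_1}+O(\varepsilon^4).
\]
Measuring in the basis $(e_1\pm e_2)/\sqrt2$ gives the distributions $(\frac12,\frac12)$ and $(\frac12+\varepsilon,\frac12-\varepsilon)$. Their divergence is $2\varepsilon^2+O(\varepsilon^4)$, so $q_1\le\frac12$. On the other hand, the channel that prepares the vectors $\sqrt{q_1}\,e_1\pm\sqrt{q_2}\,e_2$ produces $Q$ and $\rho$ from $(\frac12,\frac12)$ and $(\frac12+\delta,\frac12-\delta)$, where $\delta=\varepsilon/(2\sqrt{q_1q_2})$. Their divergence is $\varepsilon^2/(2q_1q_2)+O(\varepsilon^4)$, so $q_2\le\frac12$. This contradicts $q_1\ne q_2$.
\end{proof}

\begin{corollary}\label{cor:rules}
No functional satisfies (S), (N) and (T) in all dimensions for the L\"uders rule $\pi\propto E^{1/2}\rho E^{1/2}$, the Petz rule $\pi\propto\rho^{1/2}E\rho^{1/2}$, or the Warmuth--Kuzmin rule $\pi\propto e^{\log\rho+\log E}$.
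\end{corollary}

\begin{proof}
Each rule satisfies (U), (I) and (B), so it would have to be a Schur posterior. A Schur posterior satisfies $\Tr\pi M=\Tr M^2$ and $\det\pi=\det M$. For the L\"uders rule, in a basis where $E=\diag(L_i)$,
\[
(\Tr\rho E)^2\,(\Tr\pi M-\Tr M^2)=\tfrac12\sum_{i,j}|\rho_{ij}|^2\sqrt{L_iL_j}\,\bigl(\sqrt{L_i}-\sqrt{L_j}\bigr)^2,
\]
which is positive for noncommuting models. The Petz rule is handled by exchanging $\rho$ and $E$. For the third rule, $\det\pi=\det M$ would force equality in \eqref{eq:GT} for every model.
\end{proof}

\begin{corollary}\label{cor:window}
In cases (ii) and (iii) of Theorem~\ref{thm:tempered}, normalize $A$ by $A(Q,Q)=0$. Then $A$ obeys data processing if and only if case (iii) holds with $\eta\le\frac12$ or $\eta\ge2$.
\end{corollary}

\begin{proof}
Case (ii) is covered by Corollary~\ref{cor:dpi}. In case (iii), $A=\widehat D_\alpha$ is the $\alpha$-$z$ divergence of \cite{AD} with $\alpha=1/\eta$ and $z=|1-\alpha|$. By \cite[Theorem~1.2]{Zhang}, an $\alpha$-$z$ divergence obeys data processing exactly when either $0<\alpha<1$ and $z\ge\max\{\alpha,1-\alpha\}$, or $\alpha>1$ and $\max\{\alpha/2,\alpha-1\}\le z\le\alpha$. Here this means $\alpha\le\frac12$ or $\alpha\ge2$.
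\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The lemmas of this section serve both theorems. They assume (S), (N), (T), (U) and (I). Where indicated, they also assume, for some $\eta\ge0$:
\begin{itemize}
\item[(B$_\eta$)] If $\rho$ and $E$ commute, then $\rho E^\eta/\Tr\rho E^\eta$ is a target of $(\rho,E)$.
\end{itemize}
Let $\Con_Q$ be the set of pairs $(\rho,E/\Tr\rho E)$ such that $Q$ is a target of $(\rho,E)$. Thus $M=\rho E$ for $(\rho,E)\in\Con_Q$. Subtracting (T) from (N) cancels the term $B$ and gives
\begin{equation}\label{eq:support}
\log\Tr\sigma E\ \ge\ A(Q,\rho)-A(Q,\sigma)\qquad\text{for }(\rho,E)\in\Con_Q,\ \sigma\in\St(\Hs).
\end{equation}

\begin{lemma}\label{lem:exchange}
Let $(\rho,E),(\rho',E')\in\Con_Q$ and let $g$ be a unitary commuting with $Q$. Then
\begin{align}
\Tr(g\rho g^*E)&\ge1,\label{eq:one}\\
\Tr(g\rho g^*E')\,\Tr(g^{-1}\rho'g^{-*}E)&\ge1.\label{eq:two}
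\end{align}
\end{lemma}

\begin{proof}
By (U), $(g^j\rho g^{-j},g^jEg^{-j})\in\Con_Q$ for all $j$. If $g^k=I$, apply \eqref{eq:support} to these pairs with $\sigma=g^{j+1}\rho g^{-j-1}$ and sum over $0\le j<k$. The right sides cancel, leaving $k\log\Tr(g\rho g^*E)\ge0$. Unitaries of finite order are dense among those commuting with $Q$, so \eqref{eq:one} follows. For \eqref{eq:two}, add \eqref{eq:support} for $(\rho',E')$ with $\sigma=g\rho g^*$ to \eqref{eq:support} for $(g\rho g^*,gEg^*)$ with $\sigma=\rho'$.
\end{proof}

We next enlarge the set of admissible $g$. For $\lambda>0$, let $W_\lambda\subset\C^2$ be the set of all pairs
\[
(a,b)=\bigl(\Tr(Z^*\sigma H),\ \Tr(Z^*H\sigma)\bigr),
\]
where $R$ is a state on any space $\Ks$, $(\sigma,H)\in\Con_R$, and $Z$ has frequency $\lambda$ relative to $R$. Here $a$ and $\bar b$ are the weak values of $Z^*$ and $Z$. Each $W_\lambda$ is closed under complex scalar multiplication, and $(1,1)\in W_1$. Taking adjoints of $Z$, and taking tensor products using (I), we obtain
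\begin{equation}\label{eq:W}
(a,b)\in W_\lambda,\ \ (a',b')\in W_\mu\quad\Longrightarrow\quad(\bar b,\bar a)\in W_{1/\lambda},\ \ (aa',bb')\in W_{\lambda\mu}.
\end{equation}
For a state $Q$, let $\ww_Q$ be the real linear span of the operators $aS-\bar bS^*$, where $\lambda>0$, $(a,b)\in W_\lambda$, and $S$ has frequency $\lambda$ relative to $Q$.

\begin{lemma}\label{lem:weak}
Inequalities \eqref{eq:one} and \eqref{eq:two} hold for $g=e^Y$ whenever $Y\in\ww_Q$.
\end{lemma}

\begin{proof}
We first claim that
\begin{equation}\label{eq:Y}
Y=\Tr_\Ks\bigl[X(I\otimes\sigma H)\bigr]
\end{equation}
for some $(\sigma,H)\in\Con_R$ on a space $\Ks$ and some anti-Hermitian $X$ on $\Hs\otimes\Ks$ commuting with $Q\otimes R$. For $Y=aS-\bar bS^*$, take $X=S\otimes Z^*-S^*\otimes Z$. For a real linear combination, take the tensor product of the ancillas and the same combination of the operators $X$. This works by (I) and because $\Tr\sigma H=1$.

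Now take $k$ copies of $\Ks$, let $X_j$ act as $X$ on $\Hs$ and the $j$th copy, and put
\[
U_k=e^{X_k/k}\cdots e^{X_1/k}.
\]
This unitary commutes with $Q\otimes R^{\otimes k}$. By (I), the pairs $(\rho\otimes\sigma^{\otimes k},E\otimes H^{\otimes k})$ and $(\rho'\otimes\sigma^{\otimes k},E'\otimes H^{\otimes k})$ belong to $\Con_{Q\otimes R^{\otimes k}}$. Define a linear map on the operators on $\Hs$ by
\[
\Phi_t(\xi)=\Tr_\Ks\bigl[e^{tX}(\xi\otimes\sigma)e^{-tX}(I\otimes H)\bigr].
\]
Each copy interacts only once, so the copies can be traced out one after another. Lemma~\ref{lem:exchange} for $U_k$ therefore reads
\[
\Tr\bigl(\Phi_{1/k}^k(\rho)E\bigr)\ge1,\qquad
\Tr\bigl(\Phi_{1/k}^k(\rho)E'\bigr)\,\Tr\bigl(\Phi_{-1/k}^k(\rho')E\bigr)\ge1 .
\]
By \eqref{eq:Y} and its adjoint $Y^*=-\Tr_\Ks[(I\otimes H\sigma)X]$,
\[
\Phi_t(\xi)=\xi+t(Y\xi+\xi Y^*)+O(t^2).
\]
Hence $\Phi_{\pm1/k}^k(\xi)\to e^{\pm Y}\xi e^{\pm Y^*}$ as $k\to\infty$, and the lemma follows.
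\end{proof}

\begin{lemma}\label{lem:values}
\begin{enumerate}
\item[(a)] If $(a,b),(a',b')\in W_\lambda$, then $a\bar b'=b\bar a'$. In particular, $a\bar b$ is real, $a=b$ on $W_1$, and $M_1$ is Hermitian for every $(\rho,E)\in\Con_Q$.
\item[(b)] Assume (B$_\eta$). If $(a,b)\in W_\lambda$ and $ab\ne0$, then $|a/b|^{1-\eta}=\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(\rho,E)\in\Con_Q$ and $Y\in\ww_Q$. The function $t\mapsto\Tr(e^{tY}\rho e^{tY^*}E)$ has a minimum at $t=0$ by Lemma~\ref{lem:weak}. Its first two derivatives give
\begin{equation}\label{eq:variation}
\Rea\Tr(YM)=0,\qquad \Tr(Y\rho Y^*E)+\Rea\Tr(Y^2M)\ge0 .
\end{equation}

(a) Write $(a',b')=(\Tr S^*M,\Tr S^*M^*)$, with $(\rho,E)\in\Con_Q$ and $S$ of frequency $\lambda$. For $z\in\C$, put $Y=zaS-\bar z\bar bS^*$ in \eqref{eq:variation}. This gives $\Rea[z(a\bar b'-b\bar a')]=0$ for all $z$, so $a\bar b'=b\bar a'$. Taking $(a',b')=(1,1)$ gives $a=b$ on $W_1$, which says that $(M-M^*)_1=0$ for every pair in every $\Con_Q$.

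(b) By (a), $a/b$ is real. By \eqref{eq:W} and scaling, $(\kappa,1)\in W_\mu$, where $\kappa=|a/b|^2$ and $\mu=\lambda^2$. Take $Q=\diag(q_1,q_2)$ with $q_1/q_2=\mu$, and $Y=\kappa e_1e_2^*-e_2e_1^*\in\ww_Q$. Then $Y^2=-\kappa I$. For every $\ell>0$, (B$_\eta$) supplies a pair $(\diag(p_1,p_2),\diag(L_1,L_2))\in\Con_Q$ with $L_2/L_1=\ell$ and $p_1/p_2=\mu\ell^\eta$. The inequality in \eqref{eq:variation} becomes
\[
0\le\kappa^2p_2L_1+p_1L_2-\kappa(p_1L_1+p_2L_2)=p_2L_1\,(\kappa-\mu\ell^\eta)(\kappa-\ell).
\]
The last factor changes sign at $\ell=\kappa$, so the preceding one must vanish there. Thus $\kappa^{1-\eta}=\mu$.
\end{proof}

\begin{lemma}\label{lem:diagonal}
Assume (B$_\eta$). Let $(\rho,E)\in\Con_Q$, $Y\in\ww_Q$ and $g=e^Y$. Suppose that $g\rho g^*$, $g^{-*}Eg^{-1}$ and $Q$ are diagonal in a common orthonormal basis, with entries $p_i$, $L_i$ and $q_i$. Then $q_i\propto p_iL_i^\eta$.
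\end{lemma}

\begin{proof}
The numbers $m_i=p_iL_i$ are positive and sum to $\Tr\rho E=1$. Put $t_i=(q_i/(p_iL_i^\eta))^{1/(1+\eta)}$. Then $(t_ip_i)(t_iL_i)^\eta=q_i$. By (B$_\eta$), suitable multiples of $\diag(t_ip_i)$ and $\diag(t_iL_i)$ form a pair $(\rho',E')\in\Con_Q$. For this pair, \eqref{eq:two} reads
\[
\Bigl(\sum_im_it_i\Bigr)^2\ge\sum_im_it_i^2 .
\]
Hence $t_i$ is independent of $i$.
\end{proof}

\begin{lemma}\label{lem:telescope}
Let $G=A+B$ and $G'=A'+B'$ both satisfy (N) and (T) for the same rule, and fix $Q$. Suppose there is a smooth map $\rho\mapsto E_\rho$ on $\St(\Hs)$ with $(\rho,E_\rho)\in\Con_Q$. Suppose also that every $E$ occurs in some model with target $Q$. Then $A(Q,\cdot)-A'(Q,\cdot)$ and $B'(Q,\cdot)-B(Q,\cdot)$ are equal to the same constant.
\end{lemma}

\begin{proof}
By \eqref{eq:support}, both $A(Q,\sigma)-A(Q,\rho)$ and $A'(Q,\sigma)-A'(Q,\rho)$ lie in the interval
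\[
\bigl[-\log\Tr\sigma E_\rho,\ \log\Tr\rho E_\sigma\bigr].
\]
Its length is a smooth nonnegative function of $(\rho,\sigma)$ that vanishes for $\rho=\sigma$. It is therefore $O(\|\rho-\sigma\|_2^2)$, uniformly on any fixed segment in $\St(\Hs)$. Divide the segment into $k$ equal parts. The values of $A-A'$ at its endpoints differ by $O(1/k)$, hence coincide. So $A-A'$ is constant. Given $E$, apply (T) to a model $(\rho,E)$ with target $Q$ to get $B'(Q,E)-B(Q,E)=A(Q,\rho)-A'(Q,\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~{\upshape\ref{thm:main}}]
Let $\succ$ be a group order. The pair $(\pi_\succ,F_\succ)$ satisfies (S) by definition, and (N) and (T) by Proposition~\ref{prop:identity}. Properties (U) and (B) are immediate from Definition~\ref{def:schur}. Frequencies multiply under tensor products, so
\[
(Q+\nn_Q)\otimes(Q'+\nn_{Q'})\subset Q\otimes Q'+\nn_{Q\otimes Q'},
\]
which gives (I). The analogous inclusion for $I+\nn_Q$ shows that Cholesky factors multiply, so $F_\succ$ is additive. Conversely, assume the six hypotheses.

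\smallskip
\emph{Step 1: a partial order.} Define $\Lambda=\{\lambda>0:(1,0)\in W_\lambda\}$. This set is closed under multiplication by \eqref{eq:W}, and $1\notin\Lambda$ by Lemma~\ref{lem:values}(a). Hence
\[
q\prec q'\iff q/q'\in\Lambda
\]
defines a strict partial order that is invariant under multiplication. Let $(\rho,E)\in\Con_Q$, and suppose that $M_\lambda\ne0$ with $\lambda\ne1$. The choice $Z=M_\lambda$ gives a pair $(a,b)\in W_\lambda$ with $a=\|M_\lambda\|_2^2\ne0$. Lemma~\ref{lem:values}(b) with $\eta=1$ forces $b=0$. We have shown that
\begin{equation}\label{eq:freq}
M_\lambda\ne0\quad\Longrightarrow\quad\lambda=1\ \text{ or }\ \lambda\prec1 .
\end{equation}

\smallskip
\emph{Step 2: the diagonal part.} Let $(\rho,E)\in\Con_Q$, and suppose that the distinct eigenvalues of $Q$ are pairwise comparable. Then $\nn_Q$ and the factorization $\rho=N\hat\rho N^*$ are defined as in Section~\ref{sec:setting}. By \eqref{eq:freq}, $M\in M_1+\nn_Q$. By \eqref{eq:tri}, $N^*EN=\hat\rho^{-1}M_1$. Thus $\hat\rho$ and $N^*EN$ commute with $Q$. They also commute with each other, because their product $M_1$ is Hermitian.

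The definition of $\Lambda$ gives $\nn_Q\subset\ww_Q$, so Lemma~\ref{lem:diagonal} applies to $g=N^{-1}\in\exp\nn_Q$. It yields $Q\propto\hat\rho\,N^*EN=M_1$. Both operators have trace one, and therefore
\begin{equation}\label{eq:schur}
M\in Q+\nn_Q .
\end{equation}

\smallskip
\emph{Step 3: the order is total.} Let $\lambda\ne1$. Choose an invertible $2\times2$ matrix $h$ with nonorthogonal columns and $\Tr hh^*=1$. Put $\rho=hh^*$ and $E=h^{-*}\diag(\lambda,1)h^{-1}$. Then $M$ is not Hermitian, and its eigenvalues have ratio $\lambda$. Let $Q$ be a target of this model. Since $M_1$ is Hermitian, $M\ne M_1$. By \eqref{eq:freq}, $Q$ has two distinct eigenvalues and they are comparable. Step~2 shows that they are the eigenvalues of $M$. Hence $\lambda\in\Lambda$ or $1/\lambda\in\Lambda$.

So $\succ$ is a group order, and Step~2 applies to every target of every model. By \eqref{eq:schur}, the only target is $\pi_\succ(\rho,E)$.

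\smallskip
\emph{Step 4: the functional.} Fix $Q$, and use the notation of Proposition~\ref{prop:identity}. The operator $E_\rho=N^{-*}\hat\rho^{-1}QN^{-1}$ is positive definite and smooth in $\rho$. Since $\rho E_\rho=NQN^{-1}$, we have $(\rho,E_\rho)\in\Con_Q$. Likewise, any $E=K^*\check EK$ has target $Q$ for the prior $\rho\propto K^{-1}Q\check E^{-1}K^{-*}$. Lemma~\ref{lem:telescope} with $G'=F_\succ$ gives $G=F_\succ$ and the stated form of $A$ and $B$.

\smallskip
\emph{Step 5: measurability.} Fix a nondiagonal state $\rho$ on $\C^2$, and let $Q=\diag(q_1,q_2)$ with $q_1\ne q_2$. Put $c=\log(\rho_{11}\rho_{22}/\det\rho)>0$. Then
\begin{equation}\label{eq:qubit}
G(Q;\rho,I)=D_\succ(Q\,\|\,\rho)=\sum_iq_i\log\frac{q_i}{\rho_{ii}}+
\begin{cases}c\,q_2,&q_1\succ q_2,\\ c\,q_1,&q_2\succ q_1.\end{cases}
\end{equation}
So $G$ determines the order. If $G$ is Borel on $\C^2$, then $\log\Lambda$ is a Borel subsemigroup of $\R$ containing exactly one of $\pm t$ for each $t\ne0$. It has positive measure. By Steinhaus's theorem, the sum of a set of positive measure with itself contains an interval. Hence $\log\Lambda$ contains an interval and, being a semigroup, a half-line. It cannot contain a point of the opposite sign, since the multiples of that point would then occur with both signs. Thus $\Lambda$ is $(0,1)$ or $(1,\infty)$.
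\end{proof}

\begin{remark}[The mechanism]\label{rem:mechanism}
Classically, the symmetries of a posterior are permutations of equal weights. In the quantum case one can attach an ancilla whose posterior has the same ratio of eigenvalues, and rotate continuously within the resulting degeneracy. If the prior and likelihood of the ancilla do not commute, this rotation acts on the original system through the weak values $a$ and $\bar b$. Lemma~\ref{lem:values}(b) says that the classical Bayes rule is unstable under such a perturbation unless one of the two values is zero. This is the source of the triangular form.
\end{remark}

\section{Proof of Theorem~\ref{thm:tempered}}\label{sec:tempered}

\begin{proof}[Proof of Theorem~{\upshape\ref{thm:tempered}}]
We first check that the listed rules occur. Rule (i) is exact for
\[
G=\log\lambda_{\max}(\rho^{-1}Q)-\log\Tr QE,
\]
because $Q\le\lambda_{\max}(\rho^{-1}Q)\,\rho$. The pairs in (ii) satisfy the hypotheses by Theorem~\ref{thm:main}, except possibly for continuity. This follows from compactness of the unitary group and uniqueness in Definition~\ref{def:schur}, since a limit of Schur forms with monotone diagonal is again such a form. The pairs in (iii) satisfy the hypotheses by \eqref{eq:tempered} and Proposition~\ref{prop:tempered}. The three cases are distinguished by their values on commuting models. Now assume the hypotheses of the theorem.

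\smallskip
\emph{Step 1: commuting models.} Let $\rho=\diag(p_i)$ and $E=\diag(L_i)$. By (U), the unique target is invariant under diagonal unitaries, so it has the form $\diag(q_i)$. Let $\Gamma\subset\R^2$ be the set of points
\[
(x,y)=\Bigl(\log\frac{q_i/p_i}{q_j/p_j},\ \log\frac{L_i}{L_j}\Bigr)
\]
obtained from all diagonal models and all $i,j$. By (I), and by exchanging $i$ and $j$, the set $\Gamma$ is an additive group.

We claim that $xy\ge0$ on $\Gamma$. Tensor the model with $(\diag(\sigma_1,\sigma_2),I)$, where $\sigma_1/\sigma_2=q_j/q_i$, and use the indices $(i,1)$ and $(j,2)$. This leaves $(x,y)$ unchanged and reduces the claim to the case $q_i=q_j$. Then \eqref{eq:one}, applied to the transposition of $i$ and $j$, gives $(p_i-p_j)(L_i-L_j)\le0$. Since now $x=-\log(p_i/p_j)$, the claim follows.

A subgroup of $\R^2$ containing two linearly independent vectors meets every open quadrant. Hence $\Gamma$ lies on a line. As $y$ takes nonzero values, $x=\eta y$ on $\Gamma$ for some $\eta\ge0$. This is (B$_\eta$).

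\smallskip
\emph{Step 2: noncommuting qubit models.} Let $\Omega$ be the set of noncommuting models on $\C^2$. It is dense among the models on $\C^2$. It is also connected, since it is described by pairs of linearly independent Bloch vectors in $\R^3$. On $\Omega$, the operator $M$ is not Hermitian but $M_1$ is. So the target $Q$ has eigenvalues $q_1>q_2$, and in its eigenbasis
\[
0\ne\bigl(M_{12},\overline{M_{21}}\bigr)\in W_\lambda,\qquad\lambda=q_1/q_2 .
\]
The functions $\lambda$ and $k=|M_{12}/M_{21}|\in[0,\infty]$ are continuous on $\Omega$. Since $\pi(\rho,I)=\rho$, density and connectedness show that $\lambda$ takes every value in $(1,\infty)$.

If $\eta=1$, Theorem~\ref{thm:main} applies, and $k\in\{0,\infty\}$ is constant on $\Omega$. The order is therefore $>$ or $<$, which is case (ii).

From now on let $\eta\ne1$ and $\theta=1/(1-\eta)$; we use $\tilde\rho$ and $\tilde E$ as in Section~\ref{sec:setting}, also when $\eta=0$. By Lemma~\ref{lem:values}(b), $k\lambda^{-\theta}$ takes values in $\{0,1,\infty\}$, so it is constant on $\Omega$. Suppose that the constant is $0$ or $\infty$. Then $M$ is triangular in the eigenbasis of $Q$, so $Q$ and $E\rho$ share an eigenvector throughout $\Omega$.

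Fix a nonscalar state $\rho$ and a nonzero vector $v$ that is not an eigenvector of $\rho$. For $\varepsilon>0$ put $E_\varepsilon=\rho^{-1}+\varepsilon vv^*$, so that $(\rho,E_\varepsilon)\in\Omega$. The eigenlines of $E_\varepsilon\rho=I+\varepsilon vv^*\rho$ are $\C v$ and $(\rho v)^\perp$, independently of $\varepsilon$. By continuity, one of them is an eigenline of $\pi(\rho,\rho^{-1})\propto\rho^{1-\eta}$, hence of $\rho$. This contradicts the choice of $v$. Therefore $k=\lambda^\theta$ on $\Omega$.

\smallskip
\emph{Step 3: all models.} By Step~2 and Lemma~\ref{lem:values}(a), for every $\lambda>1$ the set $W_\lambda$ contains $(\lambda^\theta,1)$ or $(-\lambda^\theta,1)$. Apply this to $\sqrt\lambda$ and square, using \eqref{eq:W}. Together with the other half of \eqref{eq:W}, this gives
\[
(\lambda^\theta,1)\in W_\lambda\qquad\text{for all }\lambda>0 .
\]
There are two consequences.

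First, Lemma~\ref{lem:values}(a) gives $a=\lambda^\theta b$ on $W_\lambda$. For any $(\rho,E)\in\Con_Q$, this means $M_\lambda=\lambda^\theta(M^*)_\lambda$ for all $\lambda$, or $M=Q^\theta M^*Q^{-\theta}$. Hence $\tilde\rho\tilde E=Q^{-\theta/2}MQ^{\theta/2}$ is Hermitian, and $\tilde\rho$ commutes with $\tilde E$.

Second, for $S$ of frequency $\lambda$, the space $\ww_Q$ contains
\[
\lambda^{\theta/2}S-\lambda^{-\theta/2}S^*=Q^{\theta/2}(S-S^*)Q^{-\theta/2}.
\]
The operators $S-S^*$ span the anti-Hermitian operators. So $g=Q^{\theta/2}VQ^{-\theta/2}$ lies in $\exp\ww_Q$ for every unitary $V$.

Choose $V$ so that $V\tilde\rho V^*=\diag(\tilde p_i)$ and $V\tilde EV^*=\diag(\tilde L_i)$ in an eigenbasis of $Q$. Then $g\rho g^*=\diag(q_i^\theta\tilde p_i)$ and $g^{-*}Eg^{-1}=\diag(q_i^{-\theta}\tilde L_i)$. Lemma~\ref{lem:diagonal} gives
\[
q_i\propto q_i^{\theta(1-\eta)}\tilde p_i\tilde L_i^\eta=q_i\,\tilde p_i\tilde L_i^\eta,
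\]
that is, $\tilde\rho\propto\tilde E^{-\eta}$. For $\eta=0$ this says $Q=\rho$, which is case (i). For $\eta>0$ it says $Q=\pi_\eta(\rho,E)$, by Proposition~\ref{prop:tempered}.

\smallskip
\emph{Step 4: the functional.} For $\eta>0$ and fixed $Q$, the relation $\tilde\rho\propto\tilde E^{-\eta}$ can be solved smoothly for $E$ given $\rho$, and for $\rho$ given $E$. Lemma~\ref{lem:telescope} with $G'=F_\eta$ completes case (iii).
\end{proof}

\section{Sharpness of the hypotheses}\label{sec:sharpness}

Each of (S), (N), (T), (I) and (B) is needed in Theorem~\ref{thm:main}: in each example below, the other five hypotheses hold and the conclusion fails. Hypothesis (U) expresses independence of the choice of basis, and we do not examine whether it can be omitted.

\begin{example}[(S) is necessary]
Let $\pi$ be the L\"uders rule and put $G=D(Q\,\|\,\pi(\rho,E))-\Psi(\rho,E)$. By the proof of Corollary~\ref{cor:rules}, $\pi$ is not a Schur posterior.
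\end{example}

\begin{example}[(N) is necessary]
Use the rule $\pi_>$. By Proposition~\ref{prop:identity}, for given $Q$ and $E$ there is exactly one prior $\rho_{Q,E}$ for which $Q$ is the target. Put $A=0$ and $B(Q,E)=-\Psi(\rho_{Q,E},E)$. This functional is tight at the target and does not depend on $\rho$.
\end{example}

\begin{example}[(T) is necessary]
Take the functional in \eqref{eq:GT} with the Warmuth--Kuzmin rule. It is additive and its complexity term obeys data processing, but it is not exact.
\end{example}

\begin{example}[(I) is necessary]\label{ex:BS}
Let $A$ be the Belavkin--Staszewski relative entropy \cite{BS}, which obeys data processing \cite{HiaiPetz}, and let $B$ be its conjugate:
\[
A(Q,\rho)=-\Tr Q\log(Q^{-1/2}\rho Q^{-1/2}),\qquad
B(Q,E)=\sup_{\sigma\in\St(\Hs)}\bigl\{-\log\Tr\sigma E-A(Q,\sigma)\bigr\}.
\]
The supremum is finite, because $A\ge0$ on states and $E$ is positive definite. Thus $G=A+B$ satisfies (S) and (N). Let the targets be the zeros of the gap, so that (T) and (U) hold. We must show that targets exist.

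Scale $E$ so that $\Tr\rho E=1$, and put $H=\rho^{1/2}E\rho^{1/2}$. The concave function $T\mapsto\Tr\rho\log T-\Tr HT$ on $\Pos(\Hs)$, familiar from the measured relative entropy \cite{BFT}, tends to $-\infty$ at the boundary and at infinity. At a maximizer,
\[
H=\int_0^\infty(T+t)^{-1}\rho\,(T+t)^{-1}\,dt .
\]
Put $Q=\rho^{1/2}T^{-1}\rho^{1/2}$. Taking traces gives $\Tr Q=\Tr H=1$. The function $A(Q,\cdot)$ is convex on $\Pos(\Hs)$, and its gradient at $\rho$ is
\[
-\int_0^\infty(\rho+tQ)^{-1}Q^2(\rho+tQ)^{-1}\,dt=-\rho^{-1/2}H\rho^{-1/2}=-E,
\]
since $(\rho+tQ)^{-1}Q=\rho^{-1/2}(T+t)^{-1}\rho^{1/2}$. Hence $A(Q,\sigma)+\Tr\sigma E\ge A(Q,\rho)+1$ for all $\sigma\in\Pos(\Hs)$. Replacing $\sigma$ by $\sigma/\Tr\sigma E$ gives $A(Q,\sigma)+\log\Tr\sigma E\ge A(Q,\rho)$. Thus $B(Q,E)=-A(Q,\rho)$, and $Q$ is a target.

For commuting models we may take $T=E^{-1}$, which gives (B). So $G$ is exact and $A$ obeys data processing. By Corollary~\ref{cor:dpi}, $G$ is not any $F_\succ$, and (I) must fail.
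\end{example}

\begin{example}[(B) is necessary]
Take $(\pi_\eta,F_\eta)$ with $\eta>0$ and $\eta\ne1$.
\end{example}

\section{Discussion}\label{sec:discussion}

\begin{remark}[Relation to the projection postulate]\label{rem:luders}
Although the L\"uders rule is excluded, $\pi_>$ agrees with it in the limit of sharp observations. Fix $\rho$ and let $E$ tend to an orthogonal projection $P$ of rank $j\ge1$. Any limit point of $\pi_>(\rho,E)$ is the diagonal part of an upper triangular Schur form of $P\rho/\Tr P\rho$ with nonincreasing diagonal. The first $j$ basis vectors span an invariant subspace on which $P\rho$ is invertible, and this must be the range of $P$. On that range $P\rho=P\rho P$ is Hermitian and triangular, hence diagonal. Therefore
\[
\pi_>(\rho,E)\longrightarrow\frac{P\rho P}{\Tr P\rho}.
\]
For general $E$, the Schur and L\"uders posteriors have the same spectrum and differ by a unitary conjugation.
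\end{remark}

\begin{remark}[Approximate tightness]\label{rem:approx}
Suppose that (T) is weakened to the requirement that the gap at targets in dimension $n$ be at most $\varepsilon(n)=o(\log n)$, and that the other five hypotheses are kept. Run the proof of Lemma~\ref{lem:exchange} on $k$-fold tensor powers, with $g^{\otimes k}$ in place of $g$. The logarithms of the left sides of \eqref{eq:one} and \eqref{eq:two} are multiplied by $k$, while the error is at most $2\varepsilon(n^k)=o(k)$. So the lemma holds exactly. Steps 1--3 of the proof of Theorem~\ref{thm:main} use the functional only through that lemma, and the rule is again some $\pi_\succ$. Hence, for any other rule satisfying (U), (I) and (B), the worst-case gap of a separable bound at the posterior cannot be sublinear in the number of qubits.
\end{remark}

\begin{remark}[The residual]\label{rem:residual}
In \cite{Rubin} the gap turns out to depend only on the trial distribution and the target. That conclusion does not survive. The models $(\sigma,I)$ and $(I/n,\sigma)$ on $\C^n$ both have target $\sigma$, but their gaps under $F_\succ$ are $D_\succ(Q\,\|\,\sigma)$ and $D_\prec(Q\,\|\,\sigma)$. By \eqref{eq:qubit}, these already differ for noncommuting qubit states. Identity \eqref{eq:identity} splits the residual into a relative entropy between commuting states and a term that measures the mismatch between the triangular factors of prior and likelihood.
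\end{remark}

\begin{remark}[Scope]\label{rem:scope}
Both theorems concern faithful states and use their hypotheses in all finite dimensions at once, since Lemma~\ref{lem:weak} requires arbitrarily many ancillas. They make no uniqueness claim for a rule given in a single dimension, and we have not treated infinite-dimensional systems. Within this scope the posterior is allowed to be nonlinear in $\rho$ and $E$. It describes an inference, and is not asserted to be the output of a physical instrument.
\end{remark}

\end{document}
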